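# The Price of Proper Abstention in Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier abstains *properly* if it abstains only where abstention is the optimal decision. Zhu and Nowak introduced this property and obtained it, with polylogarithmic label complexity, for regression classes of bounded disagreement coefficient. We ask what the property costs in general. For classes closed under label noise we prove a trichotomy: reaching Chow's excess error $\varepsilon$ with proper abstention takes $\mathrm{polylog}(1/\varepsilon)$, $\widetilde\Theta(1/\varepsilon)$ or $\Omega(1/\varepsilon^2)$ labels. The last regime does not occur without properness. A class avoids it exactly when it has the *strong Erdős–Hajnal property* from Ramsey theory. Fixed neural architectures have this property, even with unbounded weights, while some classes of constant pseudo dimension do not. For $d$-dimensional linear classes and abstention parameter $\gamma$, we show that proper abstention takes $\Theta(\min\{d/\varepsilon^2,d^2/\gamma^2\})$ labels, against $O(d\gamma^{-2}\log(1/\varepsilon))$ without properness.

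## 1 Introduction

Points whose labels are nearly fair coins prevent active learning from improving on the passive rate $1/\varepsilon^2$. Chow's (1970) reject option offers a way around them. The classifier may abstain at cost $1/2-\gamma$, and it is compared with the best classifier that never abstains. Under this criterion, $\widetilde O(1/\varepsilon)$ labels suffice for every VC class (Bousquet and Zhivotovskiy, 2021). If the disagreement coefficient is bounded, $\mathrm{polylog}(1/\varepsilon)$ labels suffice (Puchkin and Zhivotovskiy, 2021).

These guarantees allow the classifier to abstain on easy examples. Zhu (2025, Chapter 2), following Zhu and Nowak (2022), rules this out through *proper abstention*. Their algorithm abstains only where a confidence interval certifies that abstention is optimal. It uses $\widetilde O(\theta\,\mathrm{Pdim}(\mathcal F)/\gamma^2)$ labels, where $\theta$ is the value function disagreement coefficient. Properness appears there as a by-product of the algorithm, which leads to our question.

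> *How many labels does it cost to insist on proper abstention?*

One might expect properness to require certificates, and hence a bounded $\theta$. We show that it does not, and we identify what it requires instead.

### 1.1 Problem Setting

A *pool* is a finitely supported probability measure $\mu$ on $\mathcal X$, of arbitrary size. The learner knows $\mu$ and a class $\mathcal F\subseteq[0,1]^{\mathcal X}$ that contains the conditional probability $\eta$. Each query at a pool point $x$ returns a fresh $\mathrm{Bernoulli}(\eta(x))$ label. The learner outputs $h:\mathcal X\to\{0,1,\bot\}$, which we set to $0$ off the pool.

**Chow's excess error.** Let $m=\eta-1/2$ and $A_h=\{h=\bot\}$. Let $\sigma_h$ equal $-1,1,0$ where $h$ equals $0,1,\bot$, respectively. Chow's excess error over the Bayes classifier is
$$\mathrm{excess}_\gamma(h)=\mathbb E_\mu\big[\,|m|-\sigma_h m-\gamma\mathbf 1_{A_h}\big].\tag{1}$$
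The integrand is at most $1$, and it can be negative on $A_h$.

**Proper abstention.** The classifier $h$ is *proper* if $|m|\le\gamma$ on $A_h$. Let $\Lambda=\Lambda(\mathcal F;\varepsilon,\gamma,\delta)$ be the least $n$ with the following property. For every pool, some algorithm with at most $n$ queries returns, for every $\eta\in\mathcal F$ and with probability at least $1-\delta$, a proper $h$ with $\mathrm{excess}_\gamma(h)\le\varepsilon$. Define $\Lambda^{\rm free}$ in the same way without properness.

**Relation to the streaming protocol.** A pool learner can simulate an i.i.d. stream, so all our lower bounds hold in the protocol of Zhu (2025). When $\mathcal X$ is countable, the upper bounds transfer as well, up to constant factors in $\varepsilon$ and $\delta$. Enough unlabeled data yield a pool close to the marginal in total variation, and a point can be queried again when it reappears.

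We write $\mu_R$ for $\mu$ conditioned on $R$, and $\mathrm{osc}_Af=\max_Af-\min_Af$. The letters $c,C$ denote universal positive constants.

### 1.2 Why Can a Learner Abstain without a Certificate?

Take a huge uniform pool on which $\eta$ equals an unknown constant $1/2\pm t$, except at one hidden point where $\eta=1$. No noticeable part of the pool can be certified with few labels. Yet abstaining on a random $\delta$ fraction is proper with probability $1-\delta$, and it contributes about $-\gamma\delta$ to (1). If $t\ll\gamma\delta$, this credit pays for guessing everywhere else. Otherwise, about $(\gamma\delta)^{-2}$ labels reveal the sign.

Now replace the hidden point by a hidden line in a finite plane. Its mass is still negligible, but every large set meets almost every line, so the learner has nowhere safe to abstain. Our characterization captures the difference between these two examples.

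### 1.3 Contributions and Organization

**Theorem 1 (Informal).** *Proper abstention takes $\mathrm{polylog}(1/\varepsilon)$ labels if the star number is finite at every scale. Otherwise it takes $\widetilde\Theta(1/\varepsilon)$ labels if the class has the strong Erdős–Hajnal property, and $\Omega(1/\varepsilon^2)$ labels if it does not.*

The middle case gives proper abstention at a fast rate for classes with $\theta=\infty$, where the earlier bound is vacuous. In this case the dependence on $1/\delta$ is necessarily at least polynomial.

**Theorem 2 (Informal).** *For $d$-dimensional linear classes, proper abstention takes $\Theta(\min\{d/\varepsilon^2,d^2/\gamma^2\})$ labels. In particular, it saves no labels until $\varepsilon$ falls below $\gamma/\sqrt d$.*

To our knowledge, these are the first lower bounds specific to proper abstention.

**Organization.** Section 2 states the trichotomy. Section 3 gives the algorithm, Section 4 the lower bounds, and Section 5 the linear rates. Section 6 discusses open questions, and Section 7 contains the proofs.

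### 1.4 Additional Related Work

**Active learning and abstention.** Hanneke and Yang (2015) showed that the star number separates logarithmic from linear label complexity for binary classes. Foster et al. (2021) defined its real-valued version. Our bounds on $\Lambda^{\rm free}$, and our bound for finite star number, adapt known arguments and are included for comparison. Herbei and Wegkamp (2006) and Shekhar et al. (2021) compete with the optimal abstaining rule, which is a different benchmark. Reliable learning (Rivest and Sloan, 1988) forbids wrong predictions, whereas properness forbids wrong abstentions. Hiding a perturbation of small mass is the classical obstruction to adaptive confidence bands (Low, 1997; Genovese and Wasserman, 2008).

**Ramsey theory.** Alon et al. (2005) proved the strong Erdős–Hajnal property for semialgebraic relations. Chernikov and Starchenko (2018) extended it to distal structures and showed that it fails for points and lines over finite fields. Anderson (2023) studies a real-valued version. We are not aware of an earlier connection to label complexity.

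## 2 A Trichotomy for Proper Abstention

**Assumption 3.** (a) The fat-shattering dimension $\mathrm{fat}_\kappa(\mathcal F)$ is finite for every $\kappa>0$. (b) The class is nonempty and closed under label noise: $b_0(1-f)+b_1f\in\mathcal F$ for all $f\in\mathcal F$ and $b_0,b_1\in[0,1]$.

Part (a) is weaker than finite pseudo dimension. Part (b) says that the model stays correct when labels are flipped at class-dependent rates. Some such condition is needed, since a $\{0,1\}$-valued class has no use for abstention.

**Definition 4 (Stars).** A $(\kappa,\beta)$-*star* of size $N$ consists of points $x_1,\dots,x_N$ and functions $f_0,\dots,f_N\in\mathcal F$ such that, for all distinct $i,j\in[N]$,
$$|f_i(x_i)-f_0(x_i)|>\kappa,\qquad |f_i(x_j)-f_0(x_j)|\le\beta .$$
The class has *unbounded stars at scale $\kappa$* if such stars exist for all $N$ and all $\beta>0$. It has *bounded stars* if this happens at no scale.

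Bounded stars means that the value function star number in Zhu (2025) is finite at every scale, uniformly over centers (Section 7.1).

**Definition 5 (Strong Erdős–Hajnal property).** The class has the *SEH property at scale $\kappa$* if there is $\rho_0>0$ such that the following holds. For all finitely supported probability measures $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal F$, there are sets $A,G$ with $\mu(A),\nu(G)\ge\rho_0$ such that the values $\{f(x):x\in A,\ f\in G\}$ lie in an interval of length $\kappa$. The class has the *SEH property* if this holds at every scale $\kappa>0$.

**Theorem 6.** *Under Assumption 3, exactly one of the following cases holds. The rates are as $\varepsilon\to0$, for every fixed $\delta\le1/20$ and every fixed, sufficiently small $\gamma$.*

| Case | Condition | $\Lambda^{\rm free}$ | $\Lambda$ |
|---|---|---|---|
| I | bounded stars | $\mathrm{polylog}(1/\varepsilon)$ | $\mathrm{polylog}(1/\varepsilon)$ |
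| II | unbounded stars, SEH holds | $\widetilde\Theta(1/\varepsilon)$ | $\widetilde\Theta(1/\varepsilon)$ |
| III | SEH fails | $\widetilde\Theta(1/\varepsilon)$ | $\Omega(1/\varepsilon^2)$ |

*If $\mathrm{Pdim}(\mathcal F)<\infty$, then $\Lambda=\Theta(1/\varepsilon^2)$ in case III.*

For finite pseudo dimension, the rate in case III is attained by a passive learner that never abstains. Properness then removes the entire benefit of abstention. All three cases occur for concrete classes.

**Proposition 7.** *Close each of the following classes under label noise.*

1. *Uniformly Lipschitz classes on a bounded subset of $\mathbb R^d$ are in case I.*
2. *The $[0,1]$-valued networks of a fixed architecture, with ReLU or sigmoid activations and unrestricted weights, have the SEH property. So does the convex hull of any class with this property. Such a class is in case II if $d\ge2$ and it contains every clipped unit $\min\{1,\mathrm{ReLU}(\langle w,x\rangle+b)\}$ on $\mathbb R^d$.*
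3. *Indicators of lines, on the disjoint union of the planes $\mathbb F_p^2$ over primes $p$, have finite pseudo dimension and are in case III. The $[0,1]$-valued affine functions on the unit ball of $\ell_2$ are also in case III.*

## 3 Proper Abstention on a Random Flat Set

The SEH property provides a large random set on which the unknown $\eta$ is very likely to be almost constant. Drawing this set requires no labels.

**Lemma 8.** *Suppose SEH holds at scale $\kappa$ with constant $\rho_0$, and let $\rho(\kappa,\delta)=\rho_0^{\lceil\rho_0^{-1}\ln(1/\delta)\rceil}$. Every pool has a random subset $A$ such that $\mu(A)\ge\rho(\kappa,\delta)$ always, and $\mathbb P(\mathrm{osc}_Af>\kappa)\le\delta$ for every $f\in\mathcal F$.*

Algorithm 1 first locates the region $R$ where $\eta$ appears close to $1/2$. It abstains on a random flat part of $R$. The resulting credit pays for all errors on the rest of $R$, so the accuracy needed there does not depend on $\varepsilon$.

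> **Algorithm 1** (Abstention on a Random Flat Set)
>
> **Input:** $\varepsilon,\gamma,\delta$. Set $\rho=\rho(\gamma/4,\delta/3)$ and $\tau=\gamma\rho/32$.
>
> 1. With confidence $1-\delta/3$, learn $\hat f_1$ such that $\mathbb E_\mu[|\hat f_1-\eta|\mathbf 1_{B}]\le\varepsilon/20$, where $B=\{|\hat f_1-\eta|>\gamma/8\}$.
> 2. Let $R$ be the set of pool points with $|\hat f_1-1/2|\le\gamma/8$. On the rest of the pool, predict $\mathbf 1(\hat f_1\ge1/2)$. Stop if $R$ is empty.
> 3. With confidence $1-\delta/3$, learn $\hat f_2$ such that $\mathbb E_{\mu_R}|\hat f_2-\eta|\le\tau$. Let $R'=\{x\in R:|\hat f_2(x)-1/2|\le3\gamma/8\}$.
> 4. If $\mu_R(R')\ge1/2$, draw $A$ from Lemma 8 for the pool $\mu_{R'}$ with parameters $(\gamma/4,\delta/3)$. Otherwise let $A=\emptyset$.
> 5. Abstain on $A$, and predict $\mathbf 1(\hat f_2\ge1/2)$ on $R\setminus A$.

**Theorem 9.** *Let $\mathcal F$ be any class with the SEH property. With probability at least $1-\delta$, Algorithm 1 returns a proper classifier with Chow's excess error at most $\varepsilon$. For fixed $\gamma$ and $\delta$, it uses $\widetilde O(1/\varepsilon)$ labels. If $\mathrm{Pdim}(\mathcal F)\le V$ with $V\ge1$, it uses*
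$$\widetilde O\Big(\frac{V}{\gamma\varepsilon}+\frac{V}{\gamma^2\rho^2}\Big)$$
*labels.*

The first term is the rate of Bousquet and Zhivotovskiy (2021) for unconstrained abstention. Properness adds only the second term, which is independent of $\varepsilon$ and polynomial in $1/\delta$.

## 4 Lower Bounds

**Theorem 10.** *Suppose Assumption 3 holds, $\delta\le1/20$ and $\varepsilon\le\gamma/8$.*

1. *If SEH fails at scale $\kappa$ and $\gamma\le\kappa/32$, then $\Lambda\ge c/\varepsilon^2$.*
2. *If stars are unbounded at scale $\kappa$ and $\gamma\le\kappa/96$, then $\Lambda^{\rm free}\ge c/(\gamma\varepsilon)$ and $\Lambda\ge c\min\{\varepsilon^{-2},(\gamma\delta)^{-2}\}$.*
3. *If $\mathcal F$ contains every clipped ReLU unit on $\mathbb R^{2k}$ and $\gamma<1/16$, then $\Lambda\ge c\min\{\varepsilon^{-2},\gamma^{-2}(10\delta)^{-2k}\}$.*

Thus the polynomial in $1/\delta$ in Theorem 9 is unavoidable throughout case II. Its degree grows with the input dimension, even for a single neuron.

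**Remark 11.** Case II depends on the credit that (1) gives for a correct abstention. If the integrand is replaced by its positive part, unbounded stars already force $\Omega(1/\varepsilon^2)$ labels for a proper learner.

## 5 Sharp Rates for Linear Classes

Properness can be expensive within case I as well. Let $\eta=1/2+\langle\phi(\cdot),w\rangle$ for a known feature map $\phi:\mathcal X\to\mathbb R^d$. Call $h$ *$\alpha$-proper* if $\mu(A_h\cap\{|m|>\gamma\})\le\alpha$. Let $\Lambda_d(\varepsilon,\gamma,\alpha)$ be the label complexity of returning an $\alpha$-proper classifier with Chow's excess error at most $\varepsilon$. We take $\delta=1/20$ and the worst case over pools and feature maps.

**Theorem 12.** *For $d\ge C$, $\gamma\le1/16$ and $0\le\alpha\le\varepsilon\le\gamma/C$,*
$$\Lambda_d(\varepsilon,\gamma,\alpha)=\Theta\Big(\frac d{\gamma^2}\min\Big\{d,\ \frac{\gamma^2}{\varepsilon^2},\ \ln\frac1\alpha\Big\}\Big),$$
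*with universal constants.*

- **Exact properness.** At $\alpha=0$, the optimal learner either never abstains or estimates $\eta$ uniformly. The bound of Zhu (2025) is $\widetilde O(d^2/\gamma^2)$ here, so it is nearly optimal among proper learners once $\varepsilon\le\gamma/\sqrt d$.
- **An exponential gap.** At $\alpha=\varepsilon$, only $O(d\gamma^{-2}\ln(1/\varepsilon))$ labels are needed. When $d\ge\gamma^2/\varepsilon^2$, removing the last $\varepsilon$ of improper abstention raises the cost to $\Theta(d/\varepsilon^2)$.

## 6 Discussion

We have characterized the classes for which abstention keeps its advantage when it must be proper. Three questions remain.

- **Unknown continuous marginals.** Lemma 8 uses the pool. We do not know whether SEH alone suffices when a marginal on an uncountable domain is accessible only through samples.
- **Computation.** Lemma 8 solves a large zero-sum game, and we do not claim an efficient implementation.
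- **Confidence.** The exact exponent of $1/\delta$ in case II is open for general classes.

## 7 Proofs and Supporting Results

### 7.1 Supporting Results

We use the following known facts.

**(F1)** (Anthony and Bartlett, 2000.) Let $v=\mathrm{fat}_{c\kappa}(\mathcal F)\vee1$, and draw $n\ge\frac C\alpha\big(v\ln^2\frac{2v}{\kappa\alpha}+\ln\frac1\delta\big)$ points from $\mu$. With probability at least $1-\delta$, every $f\in\mathcal F$ with $|f-\eta|<\kappa/2$ on the sample satisfies $\mu(|f-\eta|>\kappa)\le\alpha$.

**(F2)** (Mendelson and Vershynin, 2003.) For every $\mu$ and $t\in(0,1)$, the class $\mathcal F$ is covered by $(2/t)^{C\,\mathrm{fat}_{ct}(\mathcal F)}$ balls of radius $t$ in $L_2(\mu)$, with centers in $\mathcal F$.

**(F3)** (See Krishnamurthy et al., 2019.) If $\mathrm{Pdim}(\mathcal F)\le V$, least squares on $n$ labeled draws from $\mu$ satisfies $\mathbb E_\mu(\hat f-\eta)^2\le CV\ln(n/\delta)/n$ with probability at least $1-\delta$.

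**(F4)** Let $P_\eta$ be the law of an algorithm's queries $x_1,\dots,x_n$, labels and output. If $\eta'$ takes values in $[1/4,3/4]$, the chain rule gives
$$\mathrm{KL}(P_\eta\|P_{\eta'})\le\tfrac{16}3\,\mathbb E_\eta\sum_{s\le n}(\eta(x_s)-\eta'(x_s))^2.$$
Also, for all laws $P,Q$ and events $E$, data processing gives
$$P(E)\ln(1/Q(E))\le\mathrm{KL}(P\|Q)+\ln2.\tag{2}$$

**(F5)** (Boucheron et al., 2013.) If two subsets of $\{\pm1\}^L$ are at Hamming distance at least $r$, the product of their densities is at most $e^{-r^2/L}$. The uniform measure on a cube satisfies the log-Sobolev inequality $\mathrm{Ent}(u^2)\le\frac12\sum_i\mathbb E(u(w)-u(w^i))^2$, where $w^i$ is $w$ with coordinate $i$ flipped.

**Stars.** The value function star number uses the condition $\sum_{j\ne i}(f_i(x_j)-f_0(x_j))^2\le\kappa^2$. A $(\kappa,\kappa/\sqrt N)$-star of size $N$ satisfies it. Conversely, under this condition each $i$ has at most $\beta^{-2}$ indices $j\ne i$ with deviation above $\beta$. Turán's theorem then extracts a $(\kappa,\beta)$-star of size at least $N/(1+2\beta^{-2})$.

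**SEH implies Assumption 3(a).** Suppose $N$ points are $\kappa$-shattered. Take $\mu$ uniform on them and $\nu$ uniform on the $2^N$ witnesses. If $A,G$ are as in Definition 5 at scale $\kappa$, all functions in $G$ have the same sign pattern on $A$. Hence $\rho_0\le2^{-\rho_0N}$, which bounds $N$.

**The plug-in rule.** Given $\hat f$, this rule abstains where $|\hat f-1/2|\le\gamma/2$ and thresholds $\hat f$ at $1/2$ elsewhere. At every point with $|\hat f-\eta|\le\gamma/2$, it is proper and the integrand of (1) is nonpositive.

**Lemma 13.** *Under Assumption 3(a), $\widetilde O(v/(\kappa^2\alpha))$ labels suffice to find $\hat f$ with $\mu(|\hat f-\eta|>\kappa)\le\alpha$, with probability at least $1-\delta$. Here $v$ is as in (F1).*

*Proof.* Draw the $n$ points of (F1) for confidence $\delta/2$. Query each one $C\kappa^{-2}\ln(4n/\delta)$ times. With probability at least $1-\delta/2$, all averages are within $\kappa/5$ of $\eta$. Return any $\hat f\in\mathcal F$ within $\kappa/5$ of the averages, and apply (F1). ∎

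### 7.2 Proofs and Supporting Results for Section 3

**Proof of Lemma 8.** Consider the game in which one player picks a subset $A$ of the pool with $\mu(A)\ge\rho(\kappa,\delta)$, the other picks $f\in\mathcal F$, and the first player loses if $\mathrm{osc}_Af>\kappa$. There are finitely many sets, and hence finitely many distinct payoff columns. By the minimax theorem, it suffices to find, for each finitely supported $\nu$, one admissible $A$ with $\nu(\mathrm{osc}_Af>\kappa)\le\delta$.

We iterate the SEH property, as in proofs of regularity lemmas. Let $A_0$ be the whole pool. At step $i$, apply Definition 5 to $\mu_{A_{i-1}}$ and to $\nu$ conditioned on the functions not yet removed. This gives $A_i\subseteq A_{i-1}$ and a set $G_i$, which we remove. Stop early if no mass remains.

After $k=\lceil\rho_0^{-1}\ln(1/\delta)\rceil$ steps, $\mu(A_k)\ge\rho_0^k$. Every removed function has oscillation at most $\kappa$ on $A_k$. The remaining functions have mass at most $(1-\rho_0)^k\le\delta$. ∎

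**Proof of Theorem 9.** The set $A$ is drawn with fresh randomness. So, with probability at least $1-\delta$, both estimates meet their guarantees, and either $A=\emptyset$ or $\mathrm{osc}_A\eta\le\gamma/4$. We work on this event.

Let $\ell=\mathbb E_\mu[|\hat f_1-\eta|\mathbf 1_B]\le\varepsilon/20$ and $B'=\{|\hat f_2-\eta|>\gamma/8\}$. Markov's inequality gives
$$\mu(B)\le8\ell/\gamma,\qquad \mu_R(B')\le8\tau/\gamma=\rho/4.$$
A mistake made by thresholding $\hat f$ costs $2|m|\le2|\hat f-\eta|$. Outside $R$, mistakes occur only on $B$. So the complement of $R$ contributes at most $2\ell$ to (1).

*Case 1: $\mu_R(R')\ge1/2$.* Then $\mu_R(A)\ge\rho/2>\mu_R(B')$, so $A$ contains a point of $R'\setminus B'$. At that point $|m|\le\gamma/2$. Hence $|m|\le3\gamma/4$ on all of $A$, and the classifier is proper.

The set $A$ contributes at most $-\frac\gamma4\cdot\frac\rho2\,\mu(R)=-4\tau\mu(R)$. The set $R\setminus A$ contributes at most $2\tau\mu(R)$. The total is at most $2\ell\le\varepsilon$.

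*Case 2: $\mu_R(R')<1/2$.* The classifier never abstains, so it is proper. On $R\setminus B$ we have $|m|\le\gamma/4$, and therefore $R\setminus(B\cup B')\subseteq R'$. It follows that $\mu_R(B)\ge1/2-\rho/4\ge1/4$, so $\mu(R)\le32\ell/\gamma$.

On $R$ we have $|m|\le\gamma/4+|\hat f_1-\eta|\mathbf 1_B$. Hence $R$ contributes at most $\gamma\mu(R)/2+2\ell\le18\ell$. The total is at most $20\ell\le\varepsilon$.

*Label complexity.* Implement Step 1 by Lemma 13 with $(\kappa,\alpha)=(\gamma/8,\varepsilon/20)$. Implement Step 3 by Lemma 13 on $\mu_R$ with $(\kappa,\alpha)=(\tau/2,\tau/2)$. Only the first cost depends on $\varepsilon$.

For finite pseudo dimension, use (F3) in both steps. The stated bound follows from $\ell\le8\,\mathbb E_\mu(\hat f_1-\eta)^2/\gamma$ and $(\mathbb E_{\mu_R}|\hat f_2-\eta|)^2\le\mathbb E_{\mu_R}(\hat f_2-\eta)^2$. ∎

### 7.3 Proofs and Supporting Results for Section 4

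A *perturbation* is a function $g=a(f-b)$ with $f\in\mathcal F$, $|a|\le1/8$ and $b\in[0,1]$. By Assumption 3(b), for every constant $z\in[3/8,5/8]$, both $z$ and $z+g$ belong to $\mathcal F$. They take values in $[1/4,3/4]$.

**Lemma 14.** *Let $2\varepsilon\le t\le\gamma\le1/8$ and $10\delta\le p\le1$. Suppose a pool $\mu$ and a finitely supported random perturbation $g$ satisfy:*

- *(i) $\mathbb E\,g(x)^2\le p^2t^2$ at every pool point $x$;*
- *(ii) $\mathbb P(\max_A|g|>2\gamma)\ge p$ for every subset $A$ of the pool with $\mu(A)\ge t/(2\gamma)$.*

*Then $\Lambda\ge1/(1100t^2)$.*

*Proof.* Suppose a learner succeeds with $n\le1/(1100t^2)$ queries. Let $P_\pm$ be its laws under $\eta\equiv1/2\pm t$. By (F4) and Pinsker's inequality, $\mathrm{TV}(P_+,P_-)\le\sqrt{32nt^2/3}\le0.1$.

By (1), the excess errors of a fixed $h$ under these two targets have average $t-\gamma\mu(A_h)$. If $\mu(A_h)<t/(2\gamma)$, this average exceeds $\varepsilon$, so $h$ fails for one of the targets. Hence
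$$P_+\big(\mu(A_h)\ge t/(2\gamma)\big)\ge1-2\delta-0.1\ge0.7.$$

Draw $g$ independently of a run under $P_+$. By (ii), the event $E=\{\max_{A_h}|g|>2\gamma\}$ has probability at least $0.7p$.

Now draw $g$ and run the learner on $1/2+t+g$ instead. In the first experiment the queries are independent of $g$. So (i) and (F4) bound the KL divergence from the first joint law to the second by $\frac{16}3np^2t^2$. Their total variation distance is then at most $0.05p$.

Thus $E$ has probability at least $0.65p>\delta$ in the second experiment. On $E$, the classifier abstains at a point with $|t+g|>2\gamma-t\ge\gamma$, so it is improper. This is a contradiction. ∎

**Proof of Theorem 10, part 1.** We restrict a counterexample to SEH until its functions are nearly constant in mean square. Put $t=2\varepsilon$ and $p=1/2$. Let $M$ be the covering bound of (F2) at radius $t$, which does not depend on the measure. Choose $\mu,\nu$ that violate Definition 5 at scale $\kappa$ for
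$$\rho_0=\min\{t^2/(8\gamma),\ 1/(2M)\}.$$

Some ball of radius $t$ in $L_2(\mu)$, with center $f_0$, has $\nu$-mass at least $1/M$. Let $\nu'$ be $\nu$ conditioned on this ball. By Markov's inequality, the points with $\mathbb E_{\nu'}(f(x)-f_0(x))^2\le2t^2$ have $\mu$-mass at least $1/2$.

Sort these points by the value of $f_0$ into at most $2/t$ intervals of length $t$. We obtain a set $X_0$ of such points with $\mu(X_0)\ge t/4$, and a number $b\in[0,1]$ with $|f_0-b|\le t$ on $X_0$.

Use the pool $\mu_{X_0}$ and the perturbation $g=(f-b)/8$ with $f\sim\nu'$. On $X_0$ we have $\mathbb Eg(x)^2\le6t^2/64\le p^2t^2$, which is (i).

Suppose (ii) fails for a set $A$, and let $G=\{f:\max_A|f-b|\le16\gamma\}$. Then $\mu(A)\ge t^2/(8\gamma)$ and $\nu(G)\ge1/(2M)$. All values on $A\times G$ lie in an interval of length $32\gamma\le\kappa$, contrary to the choice of $\mu,\nu$. So (ii) holds, and Lemma 14 applies. ∎

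**Proof of part 2.** Fix $N$ and $\beta\le\kappa/2$. From a $(\kappa,\beta)$-star of size $N\lceil1/\beta\rceil$, keep $N$ points on which $f_0$ is within $\beta$ of one constant $b\in[0,1]$. Define
$$g_i=\frac{6\gamma\,(f_i-b)}{f_i(x_i)-b}.$$
Since $|f_i(x_i)-b|>\kappa/2$ and $\gamma\le\kappa/96$, each $g_i$ is a perturbation. Moreover, $g_i(x_i)=6\gamma$ and $|g_i(x_j)|\le\beta$ for $j\ne i$. Let $\mu$ be uniform on these points.

*The bound on $\Lambda$.* Take $p=10\delta$, $t=\max\{2\varepsilon,20\gamma\delta\}$, and $g$ uniform on the $g_i$. Condition (ii) holds because $\mathbb P(\max_A|g|>2\gamma)\ge\mu(A)$. Condition (i) holds for large $N$ and small $\beta$. Apply Lemma 14.

*The bound on $\Lambda^{\rm free}$.* Take $N=\lfloor\gamma/(2\varepsilon)\rfloor\ge4$ and $\beta=\gamma/\sqrt N$. Let $\eta_0\equiv1/2-3\gamma$ and $\eta_i=\eta_0+g_i$. Under $\eta_i$, every pool point has $|m|\ge2\gamma$. Any departure from the Bayes classifier $\mathbf 1_{\{x_i\}}$ therefore costs at least $\gamma/N>\varepsilon$.

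Averaged over $i$, the probability of outputting $\mathbf 1_{\{x_i\}}$ under $\eta_0$ is at most $1/4$. By (F4), the average of $\mathrm{KL}(P_{\eta_0}\|P_{\eta_i})$ is at most $200n\gamma^2/N$. Pinsker's inequality gives $0.95\le1/4+\sqrt{100n\gamma^2/N}$, so $n\ge c/(\gamma\varepsilon)$. ∎

**Proof of part 3.** Let $\mu$ be uniform on the $k$-fold product of the vertex set of a regular $N$-gon. For each $j\in[k]$ and each vertex $v$, some clipped unit equals $\mathbf 1(x_j=v)$ on the pool. Let $g$ be $1/8$ times this unit, with $(j,v)$ uniform. Then $\mathbb Eg(x)^2\le1/N$.

Let $\pi_jA$ denote the $j$-th projection of $A$. The AM–GM inequality gives
$$\mathbb P\big(\max_A|g|>2\gamma\big)=\frac1k\sum_j\frac{|\pi_jA|}N\ge\mu(A)^{1/k}.$$
Apply Lemma 14 with $p=10\delta$, $t=\max\{2\varepsilon,2\gamma(10\delta)^k\}$ and $N$ large. ∎

**Proof of Remark 11.** With positive parts, the average excess error in the proof of Lemma 14 becomes $t(1-\mu(A_h))$. So (ii) is needed only when $\mu(A)\ge1/2$. The perturbations from part 2 satisfy this with $p=1/2$, and we take $t=2\varepsilon$. ∎

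### 7.4 Proofs and Supporting Results for Section 2

The next lemma combines disagreement-based sampling (Cohn et al., 1994) with a leave-one-out bound in the style of Hanneke (2016).

**Lemma 15.** *If $\mathcal F$ has bounded stars, then $\Lambda=O(\ln\frac1\varepsilon\cdot\ln\ln\frac1\varepsilon)$ for fixed $\gamma$ and $\delta$.*

*Proof.* Choose $N$ and $\beta$ such that no $(\gamma/2,\beta)$-star has size $N$. Let $U_1$ be the pool, and run $J=\lceil\log_2(2/(\varepsilon\delta))\rceil$ rounds, stopping if no points remain.

In round $j$, draw a sample $S_j$ of $2N$ points from $\mu_{U_j}$, and estimate $\eta$ on it to accuracy $\beta/2$. Let $\mathcal F_j$ consist of the functions in $\mathcal F$ within $\beta/2$ of these estimates. At each $x\in U_j$ where the values of $\mathcal F_j$ span an interval of length at most $\gamma$, apply the plug-in rule to its midpoint. The remaining points form $U_{j+1}$. Predict $0$ on $U_{J+1}$.

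With $O(NJ\beta^{-2}\ln(NJ/\delta))$ labels, all estimates are accurate on an event $\mathcal E$ of probability at least $1-\delta/2$. On $\mathcal E$, the classifier is proper and has excess error at most $\mu(U_{J+1})$. Whenever the estimates of round $j$ are accurate, $U_{j+1}\subseteq D(S_j)$, where
$$D(S)=\{x:\ \exists f\in\mathcal F\text{ with }|f-\eta|\le\beta\text{ on }S\text{ and }|f(x)-\eta(x)|>\gamma/2\}.$$

Among any $2N+1$ points, those lying in the set $D$ of the others form a star centered at $\eta$. So there are fewer than $N$ of them. By exchangeability, $\mathbb E[\mu_{U_j}(D(S_j))\mid U_j]\le1/2$. Hence $\mathbb E[\mu(U_{J+1})\mathbf 1_{\mathcal E}]\le2^{-J}$, and Markov's inequality finishes the proof. ∎

**Proof of Theorem 6.** Lemma 15 gives case I. Comparing it with Theorem 10(1) shows that bounded stars imply SEH. So the cases are exclusive and exhaustive, and stars are unbounded in case III.

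Lemma 13 with $(\kappa,\alpha)=(\gamma/2,\varepsilon)$ and the plug-in rule give $\Lambda^{\rm free}=\widetilde O(1/\varepsilon)$ in all cases. The other entries follow from Theorems 9 and 10 and from $\Lambda\ge\Lambda^{\rm free}$.

For finite pseudo dimension, the classifiers $\mathbf 1(f\ge1/2)$ form a VC class that contains the Bayes classifier. Empirical risk minimization over this class never abstains and uses $O(1/\varepsilon^2)$ labels. ∎

**Proof of Proposition 7.**

*Part 1.* The points of a $(\kappa,\kappa/2)$-star are separated by a distance that depends only on $\kappa$ and the Lipschitz constant. So stars are bounded. The class is totally bounded in the uniform norm, which gives Assumption 3(a).

*Part 2.* Chernikov and Starchenko (2018) prove the following for every relation definable in an o-minimal structure. There is $\rho_0>0$ such that, for any two finitely supported measures, some rectangle with both sides of mass at least $\rho_0$ lies inside the relation or is disjoint from it.

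The networks, including the noise parameters $b_0,b_1$, are definable in the real exponential field, which is o-minimal (Wilkie, 1996). Apply the result successively to the relations $f(x)\ge i\kappa$ for $1\le i\le\lceil1/\kappa\rceil$. This gives SEH at scale $\kappa$.

For convex hulls, apply Lemma 8 with scale and failure probability both equal to $\kappa/16$. Then $\mathbb E\,\mathrm{osc}_Af\le\kappa/8$ on the class, and by convexity on its hull. Given $\nu$ on the hull, some realization of $A$ has $\nu(\mathrm{osc}_Af\le\kappa/4)\ge1/2$. Sort these functions by their value at one point of $A$ into $\lceil2/\kappa\rceil$ intervals of length $\kappa/2$. The heaviest group serves as $G$.

The polygon in the proof of Theorem 10(3), with $k=1$, gives unbounded stars.

*Part 3.* Lines have VC dimension $2$. The subgraph of a noisy line indicator is a fixed Boolean combination of a line and two thresholds, so the pseudo dimension is finite.

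Take $\mu$ uniform on $\mathbb F_p^2$ and $\nu$ uniform on indicators of non-vertical lines. If $\mu(A)\ge\rho_0>1/p$, no line contains $A$. So at scale $1/2$, every line in $G$ must miss $A$. The number of points of $A$ on a random line is a sum of pairwise independent indicators with mean at least $\rho_0p$. Chebyshev's inequality gives $\nu(G)\le1/(\rho_0p)$, which is below $\rho_0$ for large $p$.

The affine class on the ball has $\mathrm{fat}_\kappa=O(\kappa^{-2})$. Take $x$ and $w$ uniform on $L^{-1/2}\{\pm1\}^L$, and $f_w(x)=(1+\langle w,x\rangle)/2$. Apply (F5) to $(A,G)$ and to $(A,-G)$. For fixed $\rho_0$ and $L\to\infty$, every rectangle with sides of mass $\rho_0$ contains values tending to $1$ and values tending to $0$. ∎

### 7.5 Proofs and Supporting Results for Section 5

**Proof of the upper bound in Theorem 12.** Empirical risk minimization over halfspaces never abstains and uses $O(d/\varepsilon^2)$ labels.

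The other two terms follow from standard optimal design. Assume without loss of generality that the pool spans $\mathbb R^d$. Choose a multiset of $n\ge2d$ pool points that maximizes the determinant of $\Sigma=\sum_i\phi(x_i)\phi(x_i)^\top$.

Add any pool point $x$ to this multiset. The $n+1$ leverage scores sum to $d$, and deleting a point multiplies the determinant by one minus its score. By maximality, $x$ has the smallest score. Hence
$$\|\phi(x)\|^2_{\Sigma^{-1}}\le\frac d{n+1-d}\le\frac{2d}n.$$

Query the multiset, and let $\hat\eta$ be the least squares estimate. Hoeffding's inequality and the bound $\mathbb E\|\hat w-w\|_\Sigma^2\le d/4$ give
$$\mathbb E\,\mu(|\hat\eta-\eta|>\gamma/2)\le2e^{-n\gamma^2/(4d)},\qquad \mathbb E\max_x(\hat\eta(x)-\eta(x))^2\le\frac{d^2}{2n}.$$
Take $n\ge Cd\gamma^{-2}\min\{d,\ln(1/\alpha)\}$. By Markov's inequality, $\mu(|\hat\eta-\eta|>\gamma/2)\le\alpha$ with probability at least $0.95$. The plug-in rule is then $\alpha$-proper, with excess error at most $\alpha\le\varepsilon$. ∎

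**The hard instance.** Set
$$L=\lfloor\min\{d,\gamma^2/\varepsilon^2,\ln(1/\alpha)\}\rfloor,\qquad q=\lfloor d/L\rfloor,\qquad D=Lq\ge d/2.$$
By the choice of $C$ in Theorem 12, we may assume that $L$ exceeds any fixed universal constant.

Let $\mu$ be uniform on the pairs $x=(j,s)\in[q]^L\times\{\pm1\}^L$. The vector $\phi(x)\in\mathbb R^{L\times q}$ has entry $s_l$ at position $(l,j_l)$ for each $l$, and zeros elsewhere. This is a signed version of the multi-task action set used in bandit lower bounds (see Maiti et al., 2026).

For $w\in\{\pm1\}^{L\times q}$, write $w_j=(w_{l,j_l})_{l\le L}$, so that $\langle\phi(x),w\rangle=\langle s,w_j\rangle$. Define
$$\eta_w=\frac12+\frac{4\gamma}L\langle\phi,w\rangle\in\Big[\frac14,\frac34\Big],\qquad B_w=\{x:\langle\phi(x),w\rangle\ge L/2\}.$$
Under $\eta_w$, abstention on $B_w$ is improper. The next lemma is a quantitative failure of the SEH property. Its entropy step is the sampling argument of Nisan and Zuckerman (1996).

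**Lemma 16.** *Let $c_0=10^{-5}$ and let $L$ be large. If $\mu(A)\ge e^{-c_0L}$, then $\mu(A\cap B_w)\le e^{-L}$ for at most an $e^{-c_0D}$ fraction of all $w$.*

*Proof.* Suppose the set $W$ of such $w$ has larger density, and let $w$ be uniform on $W$. Order the coordinates lexicographically, and put
$$u_{l,i}=\ln2-H(w_{l,i}\mid\text{all earlier coordinates})\in[0,1].$$
By the chain rule, $\sum_{l,i}u_{l,i}\le c_0D$. Conditioning reduces entropy, so for every $j$,
$$\mathrm{KL}(w_j\|\mathrm{uniform})\le\sum_lu_{l,j_l}.$$

For uniform $j$, the right side is a sum of independent $[0,1]$-valued variables with total mean at most $c_0L$. By Hoeffding's inequality, it exceeds $L/200$ with probability at most $e^{-4c_0L}\le e^{-c_0L}/4$.

The fibre $A_j=\{s:(j,s)\in A\}$ has density at least $e^{-c_0L}/2$ for at least an $e^{-c_0L}/2$ fraction of all $j$. Call $j$ *good* if its fibre is this dense and $\mathrm{KL}(w_j\|\mathrm{uniform})\le L/200$. At least an $e^{-c_0L}/4$ fraction of all $j$ are good.

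Fix a good $j$. By (F5), the vectors at distance more than $L/4$ from $A_j$ have density at most $2e^{c_0L-L/16}\le e^{-L/20}$. By (2), $w_j$ is such a vector with probability at most
$$\frac{L/200+\ln2}{L/20}\le\frac12.$$
Otherwise some $s\in A_j$ has $\langle s,w_j\rangle\ge L/2$. Therefore
$$\mathbb E\,\mu(A\cap B_w)\ge\frac{e^{-c_0L}}4\cdot\frac12\cdot2^{-L}>e^{-L},$$
which contradicts the definition of $W$. ∎

**Proof of the lower bound in Theorem 12.** Let $w$ be uniform on $\{\pm1\}^D$.

*Step 1: a fixed classifier $h$ succeeds with probability at most $e^{-c_0D}$.* If $\mu(A_h)\ge e^{-c_0L}$, this follows from Lemma 16, because $\alpha\le e^{-L}$.

Otherwise, put $v=\mathbb E_\mu[\sigma_h\phi]$. Since $\mathbb E_\mu\phi\phi^\top=I/q$, we have $\|v\|^2\le1/q$. By Hoeffding's inequality, $\langle v,w\rangle\le\sqrt L/4$ except with probability $e^{-D/32}$. Khintchine's inequality gives $\mathbb E_\mu|\langle\phi,w\rangle|\ge\sqrt{L/2}$. So, outside the exceptional event, (1) yields
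$$\mathrm{excess}_\gamma(h)\ge\frac{4\gamma}L\Big(\sqrt{L/2}-\frac{\sqrt L}4\Big)-\gamma e^{-c_0L}>\frac\gamma{\sqrt L}\ge\varepsilon .$$

*Step 2: success requires information.* Let $Z$ record the learner's queries, labels and output. Apply (2) to the event of success, comparing the joint law of $(w,Z)$ with the product of its marginals. By Step 1,
$$I(w;Z)\ge0.95\,c_0D-\ln2\ge c_0D/2.$$

*Step 3: each label carries little information.* We bound mutual information by a log-Sobolev inequality, as in Aras et al. (2019). Let $p_w$ be the law of $Z$ under $\eta_w$. Apply (F5) to $w\mapsto\sqrt{p_w(z)}$ and sum over $z$:
$$I(w;Z)\le\frac12\sum_i\mathbb E_w\sum_z\Big(\sqrt{p_w(z)}-\sqrt{p_{w^i}(z)}\Big)^2\le\frac12\sum_i\mathbb E_w\,\mathrm{KL}(p_w\|p_{w^i}).$$
Each query involves exactly $L$ coordinates of $w$. Flipping one of them changes the mean label by $8\gamma/L$. By (F4),
$$I(w;Z)\le\frac12\cdot\frac{16}3\cdot nL\cdot\frac{64\gamma^2}{L^2}\le\frac{171\,n\gamma^2}L .$$
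Together with Step 2, this gives $n\ge c\,dL/\gamma^2$. ∎

## References

- N. Alon, J. Pach, R. Pinchasi, R. Radoičić and M. Sharir (2005). Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A*.
- A. Anderson (2023). Generically stable measures and distal regularity in continuous logic. Preprint.
- M. Anthony and P. Bartlett (2000). Function learning from interpolation. *Combin. Probab. Comput.*
- E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- O. Bousquet and N. Zhivotovskiy (2021). Fast classification rates without standard margin assumptions. *Inf. Inference*.
- A. Chernikov and S. Starchenko (2018). Regularity lemma for distal structures. *J. Eur. Math. Soc.*
- C. K. Chow (1970). On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*.
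- D. Cohn, L. Atlas and R. Ladner (1994). Improving generalization with active learning. *Mach. Learn.*
- D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*.
- C. Genovese and L. Wasserman (2008). Adaptive confidence bands. *Ann. Statist.*
- S. Hanneke (2016). Refined error bounds for several learning algorithms. *JMLR*.
- S. Hanneke and L. Yang (2015). Minimax analysis of active learning. *JMLR*.
- R. Herbei and M. Wegkamp (2006). Classification with reject option. *Canad. J. Statist.*
- A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daumé III and J. Langford (2019). Active learning for cost-sensitive classification. *JMLR*.
- M. Low (1997). On nonparametric confidence intervals. *Ann. Statist.*
- A. Maiti, Y. Xu and K. Jamieson (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
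- S. Mendelson and R. Vershynin (2003). Entropy and the combinatorial dimension. *Invent. Math.*
- N. Nisan and D. Zuckerman (1996). Randomness is linear in space. *J. Comput. System Sci.*
- N. Puchkin and N. Zhivotovskiy (2021). Exponential savings in agnostic active learning through abstention. *COLT*.
- R. Rivest and R. Sloan (1988). Learning complicated concepts reliably and usefully. *AAAI*.
- S. Shekhar, M. Ghavamzadeh and T. Javidi (2021). Active learning for classification with abstention. *IEEE J. Sel. Areas Inf. Theory*.
- A. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*
- Y. Zhu (2025). *Interactive Machine Learning: From Theory to Scale*. arXiv:2512.23924.
- Y. Zhu and R. Nowak (2022). Efficient active learning with abstention. *NeurIPS*.
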